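# Closest approach between an outlier and the bulk in Dyson Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We start Dyson Brownian motion with $N-1$ eigenvalues at the origin and an outlier at a fixed $\lambda_0>0$. On the macroscopic scale the bulk absorbs the outlier at time $t^*=\lambda_0^2$. We ask how close the bulk really comes to the outlier, and when. For $\beta=2$ and any $N$, the minimal distance has a Beta law, and the law of its time is expressed through the mean velocity of the outlier. For fixed $\beta>1$ and $N\to\infty$, the minimal distance is of order $N^{-(2\beta-1)/(3\beta-3)}$ and has a Weibull limit. It is reached well after $t^*$, at an asymptotically independent, Pareto distributed time. For $\beta=1$ we obtain the corresponding limit law on finite time horizons. For $0<\beta<1$ the outlier is hit, in a window of width $N^{-1/3}$ around $t^*$.

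## I. Introduction

A rank-one perturbation detaches an eigenvalue from the spectrum of a large random matrix only above a threshold. This is the Baik–Ben Arous–Péché (BBP) transition [1]. Under Dyson Brownian motion it becomes a pursuit, which Mateus, Téllez and van Wijland [2] solved at $\beta=2$ and likened to a cycling race (see also [3]). The outlier moves as $\lambda_0+t/\lambda_0$, the edge of the bulk moves as $2\sqrt t$, and the two curves meet at $t^*=\lambda_0^2$. Yet the trajectories simulated in [2] never cross, and for $\beta\geq1$ they cannot even touch. The leader keeps the lead forever. What is its narrowest margin, and when does it occur?

Let $m_L$ be the infimum over $[0,L]$ of the gap between the two largest eigenvalues, and $T_L$ the first time it is attained. We drop the index when $L=\infty$. Let $\mathcal E$ be a unit exponential variable and $\mathcal U$ an independent uniform variable on $[0,1]$.

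**Theorem 1.** *Fix $\beta>0$ and $\lambda_0>0$, and let $N\to\infty$.*

*(a) If $\beta>1$,*
$$\Big(2\kappa_\beta N^{\frac{2\beta-1}{3}}(m/\lambda_0)^{\beta-1},\ (t^*/T)^{\frac{\beta-1}{2}}\Big)\Rightarrow(\mathcal E,\mathcal U).\tag{1}$$

*(b) If $\beta=1$, then $m=0$, and for every fixed finite $L>t^*$,*
$$\Big(\frac{\kappa_1N^{1/3}\ln(L/t^*)}{\ln(1/m_L)},\ \frac{\ln(T_L/t^*)}{\ln(L/t^*)}\Big)\Rightarrow(\mathcal E,\mathcal U).\tag{2}$$

*(c) If $\beta<1$, then $m=0$ and $T$ is a collision time. The variables $N^{1/3}(T-t^*)$ are tight, and none of their limit points is a constant.*

*For $\beta\ge1$, the constant $\kappa_\beta\in(0,\infty)$ is such that the first gap of the Airy$_\beta$ point process has density $\sim\frac\beta2\kappa_\beta r^\beta$ as $r\to0$. Moreover $\kappa_2=1/2$.*

Thus for $\beta\geq1$ the BBP time only opens the period in which close encounters occur. At $\beta=2$, the limiting median of $T$ is $4t^*$.

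The collision threshold $\beta=1$ is classical [4,5], and [6] studies it for infinite systems. Smallest gaps at a fixed time are treated in [7,8]. The amplitude of level repulsion at the edge is known for $\beta=2$ [9,10], and [11] uses upper bounds for general $\beta\geq1$. Edge trajectories are known to converge on time windows of length $N^{-1/3}$ [11,12]. Our question involves $N^{1/3}$ such windows and distances far below the edge spacing, so these results do not answer it. To our knowledge it has been answered only for $N=2$, where it reduces to Williams' description of the minimum of a Bessel process [13].

Section II sets up the dynamics and lists the published results we use. Section III treats $\beta=2$ at finite $N$. Section IV takes the large $N$ limit for $\beta\geq1$, and Sec. V deals with $\beta<1$.

## II. Dyson Brownian Motion

The eigenvalues $\lambda_1\geq\dots\geq\lambda_N$ obey
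$$d\lambda_i=\frac1N\sum_{j\neq i}\frac{dt}{\lambda_i-\lambda_j}+\sqrt{\frac{2}{\beta N}}\,dB_i,\qquad\lambda(0)=(\lambda_0,0,\dots,0).\tag{3}$$
For any ordered initial condition there is a unique ordered strong solution, and each $1/(\lambda_i-\lambda_j)$ is locally integrable in time [4]. For $\beta\geq1$ the eigenvalues are distinct at all $t>0$ [5, Sec. 4.3]. Constants $c,C$ never depend on $N$.

Let $\mu$ be the solution started from the origin with the same noise. We pass to edge units, $x=N^{2/3}\lambda$ and $z=N^{2/3}\mu$. The gap $g=x_1-x_2$ satisfies
$$dg=N^{1/3}\Big(\frac2g-gA\Big)dt+\frac{2N^{1/6}}{\sqrt\beta}\,dW,\qquad A=\sum_{j\geq3}\frac1{(x_1-x_j)(x_2-x_j)},\tag{4}$$
where $W$ is a standard Brownian motion. Since $A\geq0$, from any time until its next zero, $\sqrt\beta\,g/2$ stays below a Bessel process of dimension $1+\beta$ with the same starting value, run at speed $N^{1/3}$. Hence $m=0$ for $\beta\leq1$, and zero is reached for $\beta<1$.

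### A. Comparing two solutions

Let $x,x'$ be any two solutions, in edge units, with the same noise. As in [14], $u=x-x'$ is absolutely continuous, and for almost every $t$,
$$\dot u_i=\sum_{j\neq i}c_{ij}(u_j-u_i),\qquad c_{ij}=\frac{N^{1/3}}{(x_i-x_j)(x_i'-x_j')}>0.$$
The inequality $4(a-b)(a^3-b^3)\geq(a-b)^4$ gives
$$\frac{d}{dt}\|u\|_4^4\leq-\sum_{i<j}c_{ij}(u_i-u_j)^4.\tag{5}$$

We also need monotonicity of the gaps, an idea we take from Tsai [15]. The differences $\delta_k=u_k-u_{k+1}$ solve a linear system $\dot\delta=M\delta$. Apart from a multiple of $\delta_k$, its $k$th row is
$$\sum_{j>k+1}(c_{k+1,j}-c_{kj})(\delta_{k+1}+\dots+\delta_{j-1})+\sum_{j<k}(c_{kj}-c_{k+1,j})(\delta_j+\dots+\delta_{k-1}).$$
So the off-diagonal entries of $M$ are nonnegative. Its column sums are nonpositive, because
$$\sum_k(M\delta)_k=-\sum_{j>1}c_{1j}(u_1-u_j)-\sum_{j<N}c_{Nj}(u_j-u_N).$$
With $D=\{k:\delta_k<0\}$, it follows that almost everywhere
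$$\frac d{dt}\sum_k\max(-\delta_k,0)\leq\sum_{l\in D}|\delta_l|\sum_{k\in D}M_{kl}\leq0.$$
An initial ordering of all gaps is therefore preserved. In particular, whatever the initial condition of $x$,
$$x_i(t)-x_j(t)\geq z_i(t)-z_j(t)\qquad(i<j,\ t\geq0).\tag{6}$$

### B. Known results at a fixed time

The following facts hold for all $\beta>0$.

**(F1)** The vector $\lambda(t)/\sqrt t$ is distributed as the spectrum of $H+\theta e_1e_1^T$, where $\theta=\lambda_0/\sqrt t$. Here $H$ is the symmetric tridiagonal matrix of [16], with independent entries $H_{ii}\sim\mathcal N(0,2/(\beta N))$ and $H_{i,i+1}\sim\chi_{\beta(N-i)}/\sqrt{\beta N}$.

Indeed, both laws are the Gaussian $\beta$-ensemble reweighted by the average of $\exp(\frac{\beta N\theta}{2}\sum_i\omega_i\lambda_i)$ over Dirichlet$(\beta/2,\dots,\beta/2)$ weights $\omega$. For the matrix this is [17, Prop. 2.10]. For the dynamics it is the rank-one case of the transition density of [18]; see [17, Sec. 2.5]. Likewise $z(t)$ has the law of $\sqrt t\,z(1)$, and $z(1)$ has density proportional to
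$$\prod_{i<j}(z_i-z_j)^\beta\exp\Big(-\frac\beta4N^{-1/3}\sum_iz_i^2\Big),\qquad z_1>\dots>z_N.\tag{7}$$

**(F2)** Suppose $N^{1/3}(1-\theta)$ has a limit in $(-\infty,+\infty]$. Then any fixed number of top eigenvalues of $H+\theta e_1e_1^T$, centered at $2$ and multiplied by $N^{2/3}$, converge jointly in law [19, Thm. 1.5]. If the limit is $+\infty$, they converge to the Airy$_\beta$ points $a_1>a_2>\cdots$ of [20].

**(F3)** For $R\geq1$ and $0\leq y\leq N^{2/3}$,
$$\mathbb E\,\#\{i:|z_i(1)-2N^{2/3}|\leq R\}\leq CR^{3/2},\qquad\mathbb P\big(z_1(1)>2N^{2/3}+y\big)\leq Ce^{-cy^{3/4}}.\tag{8}$$
The second bound is [21, Cor. 1.6]. For the first, [21, Thm. 1.1 and Rem. 1.3] bounds the mean imaginary part of the empirical Stieltjes transform at $2+i\eta$ by $C\sqrt\eta+C/(N\eta)$, for $\eta\leq c$. Take $\eta=RN^{-2/3}$. Larger $R$ are trivial.

**(F4)** There are deterministic $\gamma_k$ such that, with probability tending to one, $|z_k(1)-\gamma_k|\leq N^{1/20}\min(k,N+1-k)^{-1/3}$ for all $k$ [22, Thm. 2.4].

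## III. Solving the closest approach for $\beta=2$

Let $V(\lambda)=\frac1N\sum_{j\geq2}(\lambda_1-\lambda_j)^{-1}$ be the drift of the outlier. Its mean velocity, when it starts from $a$, is $v(a,t)=\mathbb E_{(a,0,\dots,0)}V(\lambda(t))$. In particular $v(a,0)=(N-1)/(Na)$.

**Theorem 2.** *Let $\beta=2$, $N\geq2$ and $t>0$. For $0\leq r<\lambda_0$ (almost every such $r$ in the second formula),*
$$\mathbb P(m>r)=\Big(1-\frac r{\lambda_0}\Big)^{N-1},\qquad\mathbb P(T>t\mid m=r)=\frac{v(\lambda_0-r,t)}{v(\lambda_0-r,0)}.\tag{9}$$

The proof extends a translation argument that is classical for the three-dimensional Bessel process [13]. Start first from a point $\xi$ with distinct coordinates. Then $\lambda$ is the Doob transform, by $\Delta(\lambda)=\prod_{i<j}(\lambda_i-\lambda_j)$, of Brownian motion killed when two coordinates meet [23]. Put
$$h_r(\xi)=\frac{\Delta(\xi-re_1)}{\Delta(\xi)}=\prod_{j\geq2}\Big(1-\frac r{\xi_1-\xi_j}\Big),\qquad0\leq r<\xi_1-\xi_2.$$
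A path is strictly ordered with first gap above $r$ exactly when its translate by $-re_1$ is strictly ordered. So for any functional $\Phi\geq0$ of the path on $[0,t]$,
$$\mathbb E_\xi\big[\Phi(\lambda-re_1)\,h_r(\lambda(t));\,m_t>r\big]=h_r(\xi)\,\mathbb E_{\xi-re_1}\Phi.\tag{10}$$

Take $\Phi=1$ and let $t\to\infty$. By (6) and (F1) the first gap diverges in probability, so $h_r(\lambda(t))\to1$ and $\mathbb P_\xi(m>r)=h_r(\xi)$. The Markov property then turns (10) into
$$\mathbb E_\xi\big[\Phi(\lambda-re_1);\,m>r\big]=h_r(\xi)\,\mathbb E_{\xi-re_1}\Phi.\tag{11}$$

Now let $\xi\to(\lambda_0,0,\dots,0)$. By (5) the paths converge uniformly on $[0,\infty)$, so $m$ converges. This proves the first formula in (9). Since that law has no atoms, (11) passes to the limit for bounded continuous $\Phi$, and hence holds for all measurable $\Phi\geq0$.

The infimum $m$ is attained, as Eq. (20) below shows for every $\beta>1$. Thus $T>t$ exactly when the infimum of the gap after $t$ is less than $m_t$. Given the past, this infimum has density $-\partial_rh_r(\lambda(t))=Nh_r(\lambda(t))V(\lambda(t)-re_1)$. Therefore
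$$\mathbb P(m\in dr,\,T>t)=N\,\mathbb E\big[V(\lambda(t)-re_1);\,m>r\big]dr=N\Big(1-\frac r{\lambda_0}\Big)^{N-1}v(\lambda_0-r,t)\,dr.$$
Dividing by the density of $m$ proves Theorem 2.

Since $v(a,t)=a^{-1}v(1,t/a^2)$, the normalized mean velocity agrees almost everywhere with a survival function, for every $a$. Hence $\mathbb E\lambda_1(t)$ is concave, with slope at most $(N-1)/(N\lambda_0)$. For the parameters of [2] this bound is $9.9$. It lies between their fitted slope $9.75$ and the large $N$ value $10$.

## IV. Asymptotic analysis of the gap

### A. Before the transition

In this subsection $\beta>0$ is arbitrary. Set $t_0=t^*/400$.

The drifts of $\lambda_1$ and $\mu_1$ are positive, and their noise vanishes as $N\to\infty$. So uniformly on $[0,t_0]$, in probability, $\lambda_1\geq\lambda_0-o(1)$ and $\mu_1\leq\mu_1(t_0)+o(1)=\lambda_0/10+o(1)$. By (5) and (6), $\|\lambda-\mu\|_4\leq\lambda_0$ and $\lambda_2-\mu_2\leq\lambda_1-\mu_1$. Thus $\lambda_2-\mu_2\leq2^{-1/4}\lambda_0<0.85\lambda_0$, and
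$$\mathbb P(m_{t_0}\geq\lambda_0/25)\to1.\tag{12}$$
The drift of $\lambda_1-\lambda_N$ is positive too. The same reasoning shows that $\sup_{[0,L]}(\lambda_1-\lambda_N)$ is tight for finite $L$.

For $t_0\leq t<t^*$ we have $1<\theta\leq20$. Put $w=N^{1/3}(\theta-1)$. We claim that for every $q\geq2$, uniformly in such $t$,
$$\mathbb P\big(g(t)\leq\sqrt t\,w^2/40\big)\leq C_qw^{-q}.\tag{13}$$
We may assume that $w$ is large. Let $f_i=(1-\theta^{-2})^{1/2}\theta^{1-i}$ and $Q=\langle f,(H+\theta e_1e_1^T)f\rangle$. Since $\|f\|_2\leq1$, the top eigenvalue is at least $Q$ whenever $Q>0$.

From $\operatorname{Var}\chi_r\leq1$ we get $\mathbb EH_{i,i+1}\geq1-(i+1/\beta)/N$. This remains true for $i\geq N$ if the entry is set to zero. Summing the series,
$$\mathbb EQ\geq\theta+\frac1\theta-\frac{C}{N(\theta-1)}\geq2+N^{-2/3}\Big(\frac{w^2}{20}-\frac Cw\Big).$$
The centered entries of $H$ are independent, with $L^q$ norms at most $C_qN^{-1/2}$. The Marcinkiewicz–Zygmund inequality gives
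$$\|Q-\mathbb EQ\|_{L^q}\leq C_qN^{-1/2}\Big(\sum_if_i^4\Big)^{1/2}\leq C_qN^{-2/3}w^{1/2}.$$
By interlacing, the second eigenvalue is at most the top eigenvalue of $H$. Markov's inequality and (8) with $y=w^2/400$ now prove (13).

### B. The rate of close encounters for $\beta\geq1$

For the rest of this section $\beta\geq1$. We measure closeness by
$$Y=N^{-1/3}\phi(g),\qquad\phi(g)=\int_g^1r^{-\beta}dr.$$
In Itô's formula the repulsion $2/g$ cancels the second derivative term, leaving
$$dY=F(x)\,dt+d(\text{local martingale}),\qquad F=\sum_{j\geq3}F_j,\quad F_j(x)=\frac{(x_1-x_2)^{1-\beta}}{(x_1-x_j)(x_2-x_j)}.\tag{14}$$
In terms of the Airy$_\beta$ points, define
$$\kappa_\beta=\mathbb EF(a_1,a_2,\dots),\qquad\nu(dt)=\kappa_\beta\,t^{-(\beta+1)/2}\,\mathbf 1_{t>t^*}\,dt.\tag{15}$$

**Theorem 3.** *Fix $\beta\geq1$ and $\lambda_0>0$. Let $J_1,\dots,J_n\subset[0,\infty)$ be closed intervals with disjoint interiors, bounded if $\beta=1$. For $y_1,\dots,y_n>0$,*
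$$\lim_{N\to\infty}\mathbb P\Big(\sup_{J_i}Y<y_i\text{ for all }i\Big)=\exp\Big(-\sum_i\frac{\nu(J_i)}{y_i}\Big).\tag{16}$$

The limit describes the maxima of a Poisson process of intensity $\nu(dt)\,y^{-2}dy$, as the clumping heuristic [24] would suggest. We prove it from a law of large numbers for $F$, without estimating correlations between rare events.

Let $p=1+1/(4\beta)$. Apply the lemma of Appendix A to the three differences in $F_j$. Their exponents $p(\beta-1),p,p$ are at most $\beta+1/4$, so $\|F_j(z(1))\|_{L^p}\leq Cj^{-4/3}$. By Fatou's lemma the same bound holds for the Airy$_\beta$ points, and thus $0<\kappa_\beta<\infty$. Each $F_j$ is nonincreasing in the gaps, so (6) and scaling give
$$\|F_j(x(t))\|_{L^p}\leq Cj^{-4/3}t^{-(\beta+1)/2}.\tag{17}$$

We now show that for $0<s_1<s_2<\infty$,
$$\int_{s_1}^{s_2}F(x(t))\,dt\to\nu([s_1,s_2])\quad\text{in }L^1.\tag{18}$$
By (17) and its Airy analogue, we may replace $F$ by $f=\sum_{j=3}^K\min(F_j,R)$, with errors that are uniformly small for large $K$ and $R$. The target becomes $\int_{s_1}^{s_2}\mathbf 1_{t>t^*}\mathbb Ef(\sqrt t\,a)\,dt$. The function $f$ is bounded, continuous and nonincreasing in finitely many positive gaps.

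For $t<t^*$ we have $F_j(x)\leq g^{-\beta}/(z_2-z_3)$, which tends to zero in probability by (12), (13) and (F2).

For $t>t^*$ we have $f(x(t))\leq f(z(t))$, and both means tend to $\mathbb Ef(\sqrt t\,a)$ by (F2). So the difference tends to zero in $L^1$.

It remains to show that time integrals of $f(z(t))$ have vanishing variance. Fix $s\in[s_1,s_2]$. Let $z'$ start from the origin, with noise increments independent of those of $z$ before time $s$ and equal to them afterwards. Then $z'$ is independent of $z(s)$. Write $g_k,g_k'$ for the gaps of $z,z'$. By (5) and (F4), with probability tending to one,
$$\int_s^\infty\sum_k\frac{(g_k-g_k')^4}{g_kg_k'}\,dt\leq N^{-1/3}\|z(s)-z'(s)\|_4^4\leq CN^{-1/3+1/5}.$$
For $k<K$, the gaps $g_k,g_k'$ are tight in $(0,\infty)$, uniformly in $t\in[s,s_2]$. Hence $f(z(t))-f(z'(t))\to0$ in $\mathbb P\otimes dt$ measure, and
$$\int_s^{s_2}\big|\operatorname{Cov}\big(f(z(s)),f(z(t))\big)\big|\,dt\to0.$$
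Integrating over $s$, by dominated convergence, proves (18).

### C. Poisson statistics

At a typical time $Y$ is negligible. Since $\phi(g)\geq-\ln g$, the tightness noted after (12) gives $\inf_{[0,L]}Y\geq-o(1)$ in probability for finite $L$. Together with (6) and (F2), this gives $Y(t)\to0$ in probability for each $t>0$.

Fix $t_0\leq s_1<s_2<\infty$ and $y>0$. Put $\alpha=\nu([s_1,s_2])$ and $I(t)=\int_{s_1}^tF\,ds$. Following the Azéma–Yor construction [25], consider
$$Z=(1-Y/y)\,e^{I/y}.$$
By (14), $Z+y^{-2}\int Ye^{I/y}dI$ is a local martingale. Let $\tau$ be the first time after $s_1$ at which $Y\notin(-1,y)$ or $I\geq\alpha+1$, capped at $s_2$.

We work on the event $Y(s_1)\in(-1,y)$, which is known at time $s_1$ and has probability tending to one. Up to $\tau$, both $Z$ and the integral are bounded uniformly in $N$, so optional stopping applies. The mean absolute value of the integral is at most
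$$C\int_{s_1}^{s_2}\mathbb E\big[\min(|Y|,1+y)\,F\big]dt.$$
This tends to zero by Hölder's inequality and (17). Since $Z(s_1)\to1$, we obtain $\mathbb E[Z(\tau)\mid\mathcal F_{s_1}]\to1$ in $L^1$ on this event, where $\mathcal F$ is the filtration of the noise.

With probability tending to one, $Y>-1$ and $I<\alpha+1$ throughout $[s_1,s_2]$. In that case $Z(\tau)=0$ if $Y$ reaches $y$. Otherwise $Z(\tau)=Z(s_2)$, which tends to $e^{\alpha/y}$ in probability by (18). Therefore
$$\mathbb P\Big(\sup_{[s_1,s_2]}Y<y\ \Big|\ \mathcal F_{s_1}\Big)\to e^{-\alpha/y}\quad\text{in }L^1.\tag{19}$$
By (12), $Y\leq0$ on $[0,t_0]$ with probability tending to one. Successive conditioning now proves (16) for bounded intervals.

For $\beta>1$, the process $g^{1-\beta}$ is a positive local submartingale with drift $(\beta-1)N^{1/3}F$. The maximal inequality, (17), and the lemma with $n=1$ give
$$r^{1-\beta}\,\mathbb P\Big(\inf_{t\geq L}g\leq r\Big)\leq\mathbb Eg(L)^{1-\beta}+(\beta-1)N^{1/3}\int_L^\infty\mathbb EF\,dt\leq CN^{1/3}L^{-\frac{\beta-1}2}.\tag{20}$$
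At fixed $N$ this shows that $g\to\infty$ almost surely, so $m$ is attained. It also gives $\mathbb P(\sup_{t\geq L}Y\geq y)\leq Cy^{-1}L^{-(\beta-1)/2}$ uniformly in $N$. This completes the proof of Theorem 3.

### D. Distance and time of the closest approach

Take $t^*<t<L\leq\infty$, with $L$ finite if $\beta=1$. Let $S_1$ and $S_2$ be the maxima of $Y$ on $[0,t]$ and $[t,L]$. Then $T_L\leq t$ exactly when $S_1\geq S_2$.

By (16), $1/S_1$ and $1/S_2$ converge to independent exponential variables of rates $\nu([0,t])$ and $\nu([t,L])$. The minimum of two such variables is independent of which one achieves it. Hence $\nu([0,L])/\max_{[0,L]}Y$ converges to $\mathcal E$, and jointly $T_L$ converges to an independent variable with law proportional to $\nu$ on $[0,L]$.

For $\beta>1$ we have $\phi(g)=(g^{1-\beta}-1)/(\beta-1)$, and $\nu([t,\infty))=\frac{2\kappa_\beta}{\beta-1}t^{-(\beta-1)/2}$ for $t\geq t^*$. This yields (1). For $\beta=1$ we have $\phi(g)=-\ln g$ and $\nu([0,t])=\kappa_1\ln(t/t^*)$, which yields (2).

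### E. The amplitude of level repulsion

In (7), fix $z_1+z_2$ and $z_3,\dots,z_N$, and vary $g=z_1-z_2$. The density vanishes at $z_2=z_3$, and its logarithmic derivative is $\beta/g-\frac\beta2gA-\frac\beta4N^{-1/3}g$.

Take $\varphi\in C_c(0,\infty)$ and $\Psi(g)=\int_0^gr^\beta\varphi(r)dr$. Integration by parts against $g^{-\beta}\Psi(g)$ gives
$$\mathbb E\varphi(g)=\frac\beta2\,\mathbb E\Big[\Psi(g)\Big(F+\frac12N^{-1/3}g^{1-\beta}\Big)\Big].$$
By (F2) and the $L^p$ bounds on the $F_j$, we can let $N\to\infty$. The density of $a_1-a_2$ is thus
$$\frac\beta2\,r^\beta\,\mathbb E\big[F(a);\,a_1-a_2>r\big]\sim\frac\beta2\kappa_\beta r^\beta\qquad(r\to0).\tag{21}$$

At $\beta=2$, Eq. (9) gives $Nm/\lambda_0\Rightarrow\mathcal E$. Comparison with (1) forces $\kappa_2=1/2$. Then (21) reproduces the coefficient $r^2/2$ that Perret and Schehr [9] obtained from a Painlevé analysis (see also [10]). This is an independent check on our constants.

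## V. Collisions at $\beta<1$

By (F2), $g(t^*+sN^{-1/3})$ is tight for every fixed real $s$. We use the Bessel comparison stated after (4), whose dimension is now less than $2$. Started at $s=0$, it shows that $N^{1/3}(T-t^*)$ is tight from above. Started at $s=-K-1$, it shows that for every $K>0$,
$$\liminf_{N\to\infty}\mathbb P\big(T\leq t^*-KN^{-1/3}\big)>0.$$
This excludes constant limit points. Only tightness from below remains.

Let $\psi$ be smooth, with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $t_1=t^*-KN^{-1/3}$. Apply Itô's formula to $\psi(g)$ from $t_0$ until the first zero of $g$, or until $t_1$ if that comes first. With (12), this gives
$$\mathbb P(T\leq t_1)\leq o(1)+CN^{1/3}\int_{t_0}^{t_1}\mathbb E\big[1+A;\,1\leq g\leq2\big]dt.\tag{22}$$

When $g\geq1$, Eq. (6) gives $A\leq\sum_{j\geq3}[d_j(1+d_j)]^{-1}$, where $d_j=z_2-z_j$. This sum is bounded in $L^p$ for $p=1+\beta/2$, uniformly in $N$ and $t\geq t_0$. To see this, fix an integer $n\geq2p/\beta$. For $j\geq n+2$, the lemma yields
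$$\mathbb Ed_j^{-2p}\leq\mathbb E\prod_{k=j-n+1}^jd_k^{-2p/n}\leq Cj^{-4p/3}.$$
For the finitely many smaller $j$, the lemma with a single difference gives $\mathbb Ed_j^{-p}\leq C$.

Finally, $w\geq N^{1/3}(t^*-t)/(2t^*)$. By Hölder's inequality and (13) with $q$ large, the integrand in (22) is at most $C[N^{1/3}(t^*-t)]^{-2}$ for large $K$. Thus $\mathbb P(T\leq t_1)\leq o(1)+C/K$. This completes the proof of Theorem 1.

## VI. Conclusion

The macroscopic pursuit is the same for all $\beta$, but its outcome is not. For $\beta<1$ the outlier is hit within the BBP window. For $\beta\geq1$ the transition switches on a Poisson stream of near misses. Its total intensity is finite exactly when $\beta>1$, and then the closest approach comes at a random multiple of $t^*$.

Two questions remain open. For $\beta<1$ we have found the scale of the collision time but have not proved that it has a limit law. We also have no closed form for $\kappa_\beta$ other than at $\beta=2$.

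## Appendix A: Lemma

**Lemma.** *Let $\beta>0$, and let $z$ have the density (7). Let $\ell_1,\dots,\ell_n$ be distinct differences $z_i-z_j$ with $i<j$, and let $0\leq b_k<\beta+1/n$. Then*
$$\mathbb E\prod_k\ell_k^{-b_k}\leq C\prod_k(\mathbb E\ell_k)^{-b_k},\tag{A1}$$
*where $C$ depends only on $n$, $\beta$ and the $b_k$. Moreover, with $c>0$ depending only on $\beta$,*
$$\mathbb E(z_1-z_2)\geq c,\qquad\mathbb E(z_2-z_j)\geq cj^{2/3}\quad(3\leq j\leq N).\tag{A2}$$

To prove (A1), delete the factors $\ell_k^\beta$ from (7) and normalize. The resulting probability measure $\mathbb Q$ is log-concave. By Prékopa's theorem [26], each $\hat\ell_k=\ell_k/\mathbb E_{\mathbb Q}\ell_k$ has a log-concave density on $(0,\infty)$ under $\mathbb Q$.

For such a variable, $s\mapsto\mathbb E_{\mathbb Q}\hat\ell_k^{\,s}/\Gamma(1+s)$ is log-concave on $(-1,\infty)$ [27]. It equals $1$ at $s=0$ and $s=1$, so it is at most $1$ outside $[0,1]$. Using Jensen's inequality inside $[0,1]$, we get $\mathbb E_{\mathbb Q}\hat\ell_k^{\,s}\leq\max(1,\Gamma(1+s))$ for all $s>-1$.

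Hölder's inequality then gives $\mathbb E_{\mathbb Q}\prod_k\hat\ell_k^{\,s_k}\leq C$ whenever all $s_k>-1/n$. By Jensen's inequality,
$$\mathbb E_{\mathbb Q}\prod_k\hat\ell_k^{\,\beta}\geq\Big(\mathbb E_{\mathbb Q}\prod_k\hat\ell_k^{-1/(2n)}\Big)^{-2n\beta}\geq c.$$
So $d\mathbb P/d\mathbb Q\leq C\prod_k\hat\ell_k^{\,\beta}$. It follows that $\mathbb E\prod_k\hat\ell_k^{-b_k}\leq C$ and $\mathbb E\hat\ell_k\leq C$. The second bound says that $\mathbb E_{\mathbb Q}\ell_k\geq c\,\mathbb E\ell_k$, and inserting it in the first gives (A1).

To prove (A2), take $R=\epsilon j^{2/3}\geq1$ in (8). For small $\epsilon$, the probability that at least $j-1$ points lie within $R$ of $2N^{2/3}$ is at most $1/4$. By (F2), there is a $j_0$ such that $|z_2-2N^{2/3}|\leq R/2$ with probability at least $3/4$ whenever $j\geq j_0$. Hence $\mathbb P(z_2-z_j>R/2)\geq1/2$, which settles all large $j$. By (F2) and Fatou's lemma, the means of $z_1-z_2$ and $z_2-z_3$ are bounded away from zero. This settles the remaining cases.
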